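\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{^{\rm T}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\re}{\operatorname{Re}}

\title{Why the square root? Robust two-sided splittings of a parallel-in-time preconditioner for a non-local evolutionary equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Ng and Zhi precondition the all-at-once L1 system of a subdiffusion equation by factoring its constant-coefficient version as $P=P_lP_r$, where $P_r$ is a square root of the Laplacian. They bound the condition number by the contrast $\sigma$ of the diffusion coefficient. We ask which other right factors $R$ are \emph{robust}, that is, give a mesh-independent condition number for all coefficients with prescribed bounds. We work on uniform grids of the unit cube.

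The factors $P_r$ and $P_l$ turn out to be the two extreme answers. Every $R$ with $\|P_ru\|\le\|Ru\|\le\|P_lu\|$ obeys the same bound $\sigma$. Conversely, if $h^2=O(\tau^\alpha)$ and $R$ has the sine-transform and Toeplitz structure used by the fast implementation, then robustness forces these inequalities, up to a constant and a convolution in time.

We also treat purely spatial factors with no structure, requiring the bounds for all time grids. Only square roots of multiples of the Laplacian attain $\sigma$, and every robust factor is equivalent to a square root of a weighted Laplacian. In one dimension the robust factors are exactly those given by Muckenhoupt $A_2$ weights.

On a fixed time interval, one-sided preconditioning has worst-case condition number of order $h^{-2}$, and GMRES can stagnate for $c\log(1/h)$ steps. Finally, when a rough capacity coefficient of contrast at most $\sigma$ multiplies the time derivative, $R=P^{1/2}$ gives the bound $2\sigma$ at the same order of cost. On a fixed time interval with $h^2=O(\tau^\alpha)$, it is then essentially the only robust structured factor.
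\end{abstract}

\section{Introduction}
Let $0<\alpha<1$ and $\Omega=(0,1)^d$. We are concerned with the subdiffusion equation
\begin{equation}\label{pde}
\frac1{\Gamma(1-\alpha)}\int_0^t(t-t')^{-\alpha}\partial_{t'}u(x,t')\,dt'=\nabla\cdot(a(x)\nabla u)+f(x,t),\qquad x\in\Omega,\ 0<t\le t_f,
\end{equation}
with zero boundary values and given initial values. About the coefficient we know only that $\check a\le a\le\hat a$, where $0<\check a<\hat a$ are fixed. Put
\[
\sigma=\hat a/\check a,\qquad s=\sqrt\sigma,\qquad\beta=\sqrt{\hat a\check a}.
\]

Take a uniform grid of width $h=1/n$, $n\ge5$, with $J=(n-1)^d$ interior nodes. An \emph{edge} joins two neighbouring nodes, at least one of them interior. Let $G$ map a grid function with zero boundary values to its difference quotients along the edges. The central difference matrix is
\[
L_a=G\tr\diag(a_e)G,
\]
where $a_e$ is the value of $a$ at the midpoint of the edge $e$. On a given grid, any list of edge values comes from a continuous function with the same bounds. With $\tau=t_f/N$, the L1 scheme gives the $N\times N$ lower triangular Toeplitz matrix $T$ with first column $\tau^{-\alpha}(l_0,\dots,l_{N-1})\tr$, where
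\[
l_0=1/\Gamma(2-\alpha),\qquad l_k=l_0\big[(k+1)^{1-\alpha}-2k^{1-\alpha}+(k-1)^{1-\alpha}\big]\quad(k\ge1).
\]
We identify a spatial matrix $M$ with $M\otimes I_N$ and a temporal matrix $W$ with $I_J\otimes W$. The all-at-once matrix is then $A_a=L_a+T$.

Lin, Ng and Zhi \cite{LNZ} introduced the parallel-in-time preconditioner
\[
P=B+T=P_lP_r,\qquad B=\beta L_1,\qquad P_r=B^{1/2},\qquad P_l=B^{1/2}+B^{-1/2}T,
\]
and proved that $\kappa_2(P_l^{-1}A_aP_r^{-1})\le\sigma$. The same square root was later used for an L2-type scheme \cite{ZGL}. In \cite{LDH,HFHL} the matrix $P$ is applied on one side only, and the one-sided GMRES residual is bounded by the two-sided one, so the analysis again rests on the square root. These works show that one particular splitting suffices. The theory of operator preconditioning \cite{MW,NS} also yields sufficient conditions, once suitable norms have been chosen. For elliptic problems, one-sided condition numbers are known to depend on regularity and boundary conditions \cite{FMP,MP}. We know of no earlier description of the set of all splittings that work.

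In this paper we study that set. Every invertible matrix $R$ gives a splitting $P=(PR^{-1})R$. Its preconditioned matrix and its worst-case condition number are
\[
K_a(R)=RP^{-1}A_aR^{-1},\qquad\cK(R)=\sup_{\check a\le a\le\hat a}\kappa_2(K_a(R)).
\]
A family of factors $R$, one for each grid of a family and independent of $a$, is \emph{robust} if $\cK(R)$ stays bounded. Write ILTT for ``invertible lower triangular Toeplitz''. The \emph{fast class} $\cF$ consists of the matrices that the spatial sine transform makes block diagonal with ILTT blocks. This is the structure on which the implementation in \cite{LNZ} relies. Our results are as follows.

\begin{enumerate}
\item If $h^2=O(\tau^\alpha)$, a family $R\in\cF$ is robust if and only if
\begin{equation}\label{sandwich}
\|WP_ru\|\le\|Ru\|\le C\|WP_lu\|\qquad\text{for all }u,
\end{equation}
with a fixed $C$ and temporal ILTT matrices $W$ (Corollary \ref{class}). Sufficiency needs neither the structure nor the mesh condition, and $C=1$ gives the bound $\sigma$ (Theorem \ref{suff}). Necessity fails if either hypothesis is dropped (Remarks \ref{remmesh} and \ref{remfast}).
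\item Let $S$ be any invertible spatial matrix. The bound $\sigma$ holds for all time grids if and only if $S\tr S$ is a multiple of $L_1$. Any bound that is uniform over all grids forces $S\tr S$ to be spectrally equivalent to some $L_w$. For $d=1$, such a bound holds exactly when $w$ can be taken uniformly in the class $A_2$ (Theorem \ref{spatial}).
\item With a rough capacity coefficient of contrast at most $\sigma$, the factor $P^{1/2}=(P_lP_r)^{1/2}$ gives the bound $2\sigma$. For $R\in\cF$, fixed $t_f$ and $h^2=O(\tau^\alpha)$, the range \eqref{sandwich} shrinks to this midpoint, and $P_r$ is no longer robust (Theorem \ref{cap}).
\item For fixed $t_f$ and $0\le\theta\le1$, $\cK(B^\theta)$ has exact order $h^{-2|2\theta-1|}$. For $\theta\ne1/2$, and for both one-sided preconditioners, the worst-case number of GMRES steps for a fixed relative tolerance below $0.99$ has exact order $\log(1/h)$ (Theorem \ref{power}).
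\end{enumerate}

Several ingredients are borrowed. The Cayley transform in Lemma \ref{fact} is the device of Eyre and Milton \cite{EM}. The norm $\|P_lu\|$ is a discrete form of the usual solution norm of parabolic theory \cite{NS,Za}. Coercivity in a norm containing half of the time derivative goes back to Kaplan \cite{Ka}, and to Li and Xu \cite{LX} for subdiffusion. Section \ref{seccap} uses quadratic estimates in the manner of McIntosh \cite{Mc}. Extracting weights from an unconditional sum of rank-one matrices is a technique from frame theory; we need only an easy case \cite{SB} of a theorem of Tselishchev \cite{Ts}. Muckenhoupt weights appear in the preconditioning literature in \cite{GSS}, as a hypothesis on the diffusion coefficient.

Section \ref{secmain} classifies the robust factors in $\cF$. Section \ref{secspat} treats spatial factors, and Section \ref{seccap} adds the capacity coefficient. Section \ref{secimp} gives the implementation, Section \ref{secex} analyses examples, and Section \ref{secend} lists open questions. The paper is theoretical and reports no numerical experiments.

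\section{Two-Sided Splittings and Condition Number of the Preconditioned Matrix}\label{secmain}
Norms without a subscript are Euclidean or spectral norms. The positive constants $c,C$ depend only on $d,\alpha,\check a,\hat a$, and on $\mu,t_f,\theta$ where these are declared fixed. The following condition is in force only where we say so. It holds with $\mu=1$ whenever $\tau\ge h^2$.

\begin{assumption}\label{mesh}
$h^2\le\mu\tau^\alpha$ for a fixed $\mu$.
\end{assumption}

We begin with the temporal matrix. Let $t(\zeta)=\tau^{-\alpha}\sum_{k\ge0}l_k\zeta^k$.

\begin{lemma}\label{time}
\begin{enumerate}
\item[(i)] $\|T\|\le2l_0\tau^{-\alpha}$, and $v\tr Tv\ge t_f^{-\alpha}\|v\|^2/\Gamma(1-\alpha)$ for real $v$.
\item[(ii)] There is a unit vector $y\in\mathbb R^N$ with $\|Ty\|\le\sqrt3\,l_0t_f^{-\alpha}$.
\item[(iii)] $\re t(\zeta)>0$ for $|\zeta|\le1$, $\zeta\ne1$, and $|t(\zeta)|\le C\re t(\zeta)$ for $|\zeta|=1$.
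\item[(iv)] Let $f$ be a matrix-valued function, analytic for $\re z>0$ and continuous for $\re z\ge0$, and let $f(T)=[f_{ij}(T)]$. For a vector $v$ with time levels $v^1,\dots,v^N$, put $\hat v(\zeta)=\sum_iv^i\zeta^{i-1}$. Then
\[
\|f(T)v\|^2\le\int_{|\zeta|=1}\|f(t(\zeta))\hat v(\zeta)\|^2\frac{|d\zeta|}{2\pi},\qquad\|f(T)\|\le\max_{|\zeta|=1}\|f(t(\zeta))\|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $T=t(V)$, where $V$ is the nilpotent shift. Also $l_k<0$ for $k\ge1$, and
\[
\sum_{k<N}l_k=l_0[N^{1-\alpha}-(N-1)^{1-\alpha}]\ge N^{-\alpha}/\Gamma(1-\alpha).
\]
Since $\|V\|\le1$, this gives (i). The vector $(1,\dots,N)\tr$ has norm at least $N^{3/2}/\sqrt3$, and its image under $T$ has entries $l_0\tau^{-\alpha}i^{1-\alpha}$. This gives (ii).

Next, $\tau^\alpha t(\zeta)=\sum_{k\ge1}|l_k|(1-\zeta^k)$, which has positive real part for $|\zeta|\le1$, $\zeta\ne1$. Moreover $|l_k|\asymp k^{-1-\alpha}$. For $\zeta=e^{{\rm i}\varphi}$ with $0<|\varphi|\le\pi$, the modulus of the sum is at most $C\sum_kk^{-1-\alpha}\min(k|\varphi|,2)\le C|\varphi|^\alpha$. Its real part is at least $c\sum_{k\le\pi/|\varphi|}k^{1-\alpha}\varphi^2\ge c|\varphi|^\alpha$. This proves (iii).

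Finally, the time levels of $f(T)v$ are the first $N$ Taylor coefficients of $(f\circ t)\hat v$, so (iv) follows from Parseval's identity.
\end{proof}

For a coefficient $a$ and an invertible $R$, write $K=K_a(R)$ and
\[
E=B^{-1/2}L_aB^{-1/2}-I,\qquad X=RP_l^{-1},\qquad Y=P_rR^{-1},\qquad Z=YX=B(B+T)^{-1}.
\]
The matrix $E$ is symmetric, with spectrum in $[1/s-1,s-1]$, and $\|E\|\le\max_e|a_e/\beta-1|\le s-1$. By Lemma \ref{time}(i), $\|(B-T)v\|\le\|(B+T)v\|$ for all $v$. Hence $U=2Z-I$ is a contraction, and so are $Z$ and $I-Z$. In particular $\|P_ru\|\le\|P_lu\|$.

\begin{lemma}\label{fact}
We have $K=I+XEY$. Let $\zeta\in\mathbb C\setminus[1/s,s]$ satisfy
\[
\delta:=\max_{1/s-1\le x\le s-1}\frac{|x|}{|2-2\zeta+x|}<1.
\]
Then $F_\zeta=((1-\zeta)I+EZ)^{-1}E$ exists, $\|F_\zeta\|\le2\delta/(1-\delta)$, and
\[
(K-\zeta I)^{-1}=(1-\zeta)^{-1}(I-XF_\zeta Y).
\]
In particular $K^{-1}=I-XFY$, where $F=F_0$ satisfies $\|F\|\le s-1$.
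\end{lemma}
\begin{proof}
The first identity follows from $A_a=P+P_rEP_r$. The normal matrix $H=((2-2\zeta)I+E)^{-1}E$ has norm at most $\delta$, and
\[
(1-\zeta)I+EZ=\tfrac12\big((2-2\zeta)I+E\big)(I+HU).
\]
Thus $F_\zeta=2(I+HU)^{-1}H$, which gives the bound. The resolvent formula is checked by multiplication, using $YX=Z$. For $\zeta=0$ we have $\delta=(s-1)/(s+1)$.
\end{proof}

The infimum of the possible constants $C$ in \eqref{sandwich} is
\[
\Delta(R)=\inf\big\{\|XW^{-1}\|\,\|WY\|:\ W\in\mathbb R^{N\times N}\text{ is ILTT}\big\}.
\]

\begin{theorem}\label{suff}
For every grid and every invertible $R$,
\[
\cK(R)\le\big(1+(s-1)\Delta(R)\big)^2.
\]
In particular, $\cK(R)\le\sigma$ whenever $\|P_ru\|\le\|Ru\|\le\|P_lu\|$ for all $u$. The residuals of unrestarted GMRES for $K_a(R)$ satisfy
\[
\|{\bf r}_q\|\le C(1+\Delta(R))\Big(\frac{\sigma}{\sigma+1}\Big)^q\|{\bf r}_0\|.
\]
\end{theorem}
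\begin{proof}
An ILTT matrix $W$ commutes with $E$, $Z$ and $F_\zeta$. Therefore $\|XEY\|\le\Delta(R)\|E\|$ and $\|XF_\zeta Y\|\le\Delta(R)\|F_\zeta\|$. Lemma \ref{fact} now gives $\|K^{\pm1}\|\le1+(s-1)\Delta(R)$.

Let $\zeta_0=(s+1/s)/2$ and $|\zeta-\zeta_0|\ge s/2$. For $x\in[1/s-1,s-1]$, the disc with centre $1+x/2$ and radius $|x|/2$ lies in the disc with centre $\zeta_0$ and radius $(s-1/s)/2$. Hence $|2-2\zeta+x|\ge|x|+1/s$. By Lemma \ref{fact}, $K-\zeta I$ is invertible and $\|(K-\zeta I)^{-1}\|\le C(1+\Delta(R))$. Apply Cauchy's formula on $|\zeta-\zeta_0|=s/2$ to the residual polynomial $(1-\zeta/\zeta_0)^q$. Its modulus on that circle is $(\sigma/(\sigma+1))^q$.
\end{proof}

The case $R=P_r$ of the condition number bound is the theorem of \cite{LNZ}. For the converse we show that a rough coefficient can couple every sine mode strongly to the highest one. For $1\le m<n$, define the unit vectors
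\[
\mathsf s_m=\sqrt{2/n}\,\big(\sin(m\pi i/n)\big)_{i=1}^{n-1},\qquad\mathsf c_m=\sqrt{2/n}\,\big(\cos(m\pi(i-\tfrac12)/n)\big)_{i=1}^{n},
\]
and let $\lambda(m)=4n^2\sin^2(m\pi/(2n))\in[4m^2,\pi^2m^2]$. For $k\in\{1,\dots,n-1\}^d$, the mode $\phi_k=\mathsf s_{k_1}\otimes\dots\otimes\mathsf s_{k_d}$ is an eigenvector of $L_1$ with eigenvalue $\lambda_k=\sum_i\lambda(k_i)$. Put
\[
\nu_k=\beta\lambda_k,\qquad g_k=\lambda_k^{-1/2}G\phi_k,\qquad\omega_{k,i}=(\lambda(k_i)/\lambda_k)^{1/2}.
\]
On the edges in direction $i$, the vector $g_k$ is $\omega_{k,i}$ times the tensor product $\phi_k$ with $\mathsf s_{k_i}$ replaced by $\mathsf c_{k_i}$. We denote the lowest mode by ${\bf1}$ and the highest by $*=(n-1,\dots,n-1)$.

Mode subscripts on a matrix denote its $N\times N$ blocks in the basis $\phi_k$. Thus
\begin{equation}\label{Ejk}
E_{jk}=\sum_e(a_e/\beta-1)\,g_j(e)g_k(e)\;I_N.
\end{equation}
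If $R\in\cF$, then $R,X,Y,Z$ are block diagonal, with ILTT blocks $R_k,X_k,Y_k,Z_k$.

\begin{lemma}\label{overlap}
Let $\gamma=4^{-d}d^{-1/2}$. For all $j,k$,
\[
\sum_x|\phi_j(x)\phi_k(x)|\ge\gamma,\qquad\sum_e|g_*(e)g_k(e)|\ge\gamma.
\]
\end{lemma}
\begin{proof}
Let $(u,v)$ be $(\mathsf s_m,\mathsf s_{m'})$ or $(\mathsf c_m,\mathsf c_{m'})$. The double angle formula gives
\[
\sum_iu_i^2v_i^2=\frac1n\Big(1+\tfrac12\delta_{m,m'}\pm\tfrac12\delta_{m+m',n}\Big)\ge\frac1{2n}.
\]
Since $|u_iv_i|\le2/n$, we obtain $\sum_i|u_iv_i|\ge1/4$. The first sum in the lemma is therefore at least $4^{-d}$. The second is at least $4^{-d}\sum_i\omega_{*,i}\omega_{k,i}$. Here $\omega_{*,i}=d^{-1/2}$ and $\sum_i\omega_{k,i}\ge1$.
\end{proof}

From now on, $\epsilon=\min\{1-1/s,\gamma/4\}$.

\begin{theorem}\label{nec}
For every grid and every $R\in\cF$,
\begin{equation}\label{lower}
\cK(R)\ge\frac{\gamma^2\epsilon^2}{18}\max_{j=*\text{ or }k=*}\|X_jY_k\|^2\ge\frac{\gamma^2\epsilon^2}{18}\,\frac{\Delta(R)}{1+\|T\|/\nu_*}.
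\end{equation}
\end{theorem}
\begin{proof}
Fix $j,k$, one of them equal to $*$. Take $a_e=\beta(1+\epsilon\,{\rm sign}(g_j(e)g_k(e)))$, which lies in $[\check a,\hat a]$. Then $\|E\|\le\epsilon$. By \eqref{Ejk} and Lemma \ref{overlap}, $E_{jk}$ is a multiple of $I_N$ with factor at least $\gamma\epsilon$. Hence
\begin{equation}\label{first}
\|K-I\|\ge\|X_jE_{jk}Y_k\|\ge\gamma\epsilon\|X_jY_k\|.
\end{equation}
Next, $\|F\|\le2\epsilon$ and $\|F-E\|=\|EZF\|\le2\epsilon^2\le\gamma\epsilon/2$. So the smallest singular value of $F_{jk}$ is at least $\gamma\epsilon/2$. This block is lower triangular Toeplitz and therefore commutes with $X_j$. It follows that
\[
\|K^{-1}-I\|\ge\|F_{jk}X_jY_k\|\ge\tfrac12\gamma\epsilon\|X_jY_k\|.
\]
The matrix $K$ is similar to $I+ZE$, so its eigenvalues lie within $\epsilon$ of $1$. Consequently $\|K^{\pm1}\|\ge1/2$ and $\|K^{\pm1}-I\|\le3\|K^{\pm1}\|$. This proves the first inequality.

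For the second, choose $W=X_*$. Since $X_*^{-1}=Y_*Z_*^{-1}=Y_*(I+T/\nu_*)$, we get
\begin{equation}\label{pivot}
\Delta(R)\le(1+\|T\|/\nu_*)\max_j\|X_jY_*\|\,\max_k\|X_*Y_k\|.\qedhere
\end{equation}
\end{proof}

\begin{corollary}\label{class}
Let a family of grids satisfy Assumption \ref{mesh}, and choose $R\in\cF$ on each grid. The following are equivalent.
\begin{enumerate}
\item[(a)] The family is robust.
\item[(b)] For each fixed $a\in C(\overline\Omega)$ with $\check a\le a\le\hat a$, the numbers $\kappa_2(K_a(R))$ are bounded.
\item[(c)] The inequalities \eqref{sandwich} hold with ILTT matrices $W$ and a constant $C$ independent of the grid.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{suff} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. Assume (b). For $a=\beta(1+\epsilon b)$ with $\|b\|_\infty\le1$, the eigenvalue argument above gives $\|K-I\|\le6\kappa_2(K)$. The matrix $K-I$ depends linearly on $b\in C(\overline\Omega)$. By the uniform boundedness principle, $\|K-I\|$ is bounded uniformly over the grids and over $\|b\|_\infty\le1$. Assumption \ref{mesh} and Lemma \ref{time}(i) give $\|T\|\le C\nu_*$. Now (c) follows from \eqref{first} and \eqref{pivot}.
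\end{proof}

\begin{remark}\label{remmesh}
Assumption \ref{mesh} cannot be omitted. Let $d=2$, $N=1$ and $T=n^3$. For $j=(n-1,1)$ and $k=(1,n-1)$, take $R_j=n$ and $R_k=1/n$, and let all other blocks be $1$. Then $X_j\asymp n^{-1}$ and $Y_k\asymp n^2$, so $\Delta(R)\ge cn$. The other entries of $X$ are $O(n^{-2})$, and the other entries of $Y$ are $O(n)$. For every $a$, \eqref{Ejk} gives $|E_{jk}|\le C\sum_i\omega_{j,i}\omega_{k,i}=O(1/n)$. Also $F_{jk}=O(1/n)$, because $F=E-EZF$ and $\|Z\|=O(1/n)$. Thus $XEY$ and $XFY$ are bounded, and the family is robust.
\end{remark}

\section{Spatial Factors without Structure}\label{secspat}
Now let $S$ be any real invertible $J\times J$ matrix. The estimate of \cite{LNZ} holds for all $N$ and $\tau$, so we consider
\[
\cK_*(S)=\sup_{N\ge1,\ \tau>0}\cK(S\otimes I_N).
\]
For positive edge weights $w$, put $\|f\|_w^2=\sum_ew_e|f_e|^2$, so that $\|Gu\|_w=\|L_w^{1/2}u\|$. When $d=1$, number the edges $1,\dots,n$ and define
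\[
[w]_{A_2}=\max_Q\frac1{|Q|^2}\sum_{e\in Q}w_e\sum_{e\in Q}w_e^{-1},\qquad(\mathcal Mf)_i=\max_{Q\ni i}\frac1{|Q|}\sum_{e\in Q}|f_e|,
\]
where $Q$ runs over intervals of consecutive edges. Muckenhoupt's theorem \cite{Mu} states that $\|\mathcal Mf\|_w\le C'\|f\|_w$, where $C'$ depends only on an upper bound for $[w]_{A_2}$. This discrete form follows from the theorem on $\mathbb R$ by extending $w$ to an even periodic step function.

\begin{lemma}\label{kernel}
Let $d=1$ and $H_z=z(zI+GG\tr)^{-1}$ for $z>0$. Then $H_z$ has positive entries, and $H_z|f|\le8\mathcal Mf$ entrywise. For every interval $Q$ there is a $z>0$ with $(H_z)_{ij}\ge1/(9|Q|)$ for all $i,j\in Q$.
\end{lemma}
\begin{proof}
The matrix $h^2GG\tr$ is ${\rm tridiag}(-1,2,-1)$ with its first and last diagonal entries replaced by $1$. Write $zh^2=2\cosh\xi-2$ with $\xi>0$. Solving the three-term recurrence gives
\[
(H_z)_{ij}=2\tanh(\xi/2)\,\frac{\cosh((i-\frac12)\xi)\cosh((n-j+\frac12)\xi)}{\sinh(n\xi)}\qquad(i\le j).
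\]
Hence
\[
\tanh(\xi/2)\,e^{-|i-j|\xi}\le(H_z)_{ij}\le\frac{4\tanh(\xi/2)}{1-e^{-2n\xi}}\,e^{-|i-j|\xi}.
\]
The choice $\xi=1/|Q|$ proves the lower bound. The upper bound decreases with $|i-j|$, and its sum over $j$ is at most $8$. So it acts as a positive combination, of total weight at most $8$, of averages over intervals containing $i$.
\end{proof}

\begin{theorem}\label{spatial}
\begin{enumerate}
\item[(i)] $\cK_*(S)\ge\sigma$, with equality if and only if $S\tr S$ is a multiple of $L_1$.
\item[(ii)] There are positive edge weights $w$ with $\kappa_2(SL_w^{-1/2})\le C\cK_*(S)^2$.
\item[(iii)] Let $d=1$. For a family $S=S_n$, the numbers $\cK_*(S)$ are bounded if and only if there are weights $w=w_n$ for which both $\kappa_2(SL_w^{-1/2})$ and $[w]_{A_2}$ are bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
For $N=1$, $T$ is an arbitrary positive number. By continuity,
\begin{equation}\label{scalar}
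\kappa_2\big(S(zI+B)^{-1}(zI+L_a)S^{-1}\big)\le\cK_*(S)\qquad\text{for all }z\ge0.
\end{equation}

(i) Fix an interior node $x$. Let $a_e=\hat a$ on the edges at $x$ and $a_e=\check a$ elsewhere, and put $K=SB^{-1}L_aS^{-1}$. If $\delta_x$ is the indicator of $x$, then $v=S\delta_x$ satisfies $Kv=sv$. A node that is neither $x$ nor adjacent to $x$ gives the eigenvalue $1/s$ in the same way. Hence $\cK_*(S)\ge\sigma$.

Suppose that equality holds. Then $\|K\|=s$, and $\|K\tr v-sv\|^2=\|K\tr v\|^2-s^2\|v\|^2\le0$. So $u=B^{-1}S\tr S\delta_x$ satisfies $L_au=\hat aL_1u$. This implies $\sum_e(\hat a-a_e)(Gu)_e^2=0$, so $Gu$ vanishes except on the edges at $x$. Every other interior node is joined to the boundary by a path avoiding $x$. Therefore $u=c_x\delta_x$ for some scalar $c_x$. As $x$ is arbitrary, $S\tr S=B\diag(c_x)$. Symmetry forces $c_x=c_{x'}$ for neighbours, so $c_x$ is constant. The converse follows from Theorem \ref{suff}.

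(ii) The matrix in \eqref{scalar} has eigenvalues in $[1/s,s]$, so its norm is at most $s\cK_*(S)$. Taking $a=\beta(1+\epsilon b)$ and rescaling $z$, we get
\begin{equation}\label{M}
\|S(zI+L_1)^{-1}L_bS^{-1}\|\le M:=\frac{1+s\cK_*(S)}{\epsilon}\qquad(z\ge0,\ |b_e|\le1).
\end{equation}
For $z=0$ this matrix is $\sum_eb_ev_ey_e\tr$, where $v_e$ are the columns of $SL_1^{-1}G\tr$ and $y_e\tr$ are the rows of $GS^{-1}$. Averaging over independent signs $b_e$, for the matrix and for its transpose, gives
\[
\sum_e\|v_e\|^2(y_e\tr x)^2\le M^2\|x\|^2,\qquad\sum_e\|y_e\|^2(v_e\tr x)^2\le M^2\|x\|^2\qquad(x\in\mathbb R^J).
\]
Since $\|L_1\|\le4dh^{-2}$, we have $\|y_e\|\|v_e\|\ge(GL_1^{-1}G\tr)_{ee}\ge1/(4d)$. Set $w_e=\|v_e\|^2$. The first inequality and the dual of the second become
\begin{equation}\label{frame}
\|Gu\|_w\le M\|Su\|,\qquad\|SL_1^{-1}G\tr f\|\le4dM\|f\|_w.
\end{equation}
Taking $f=Gu$ yields $\kappa_2(SL_w^{-1/2})\le4dM^2$.

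(iii) Suppose first that $\cK_*(S)$ is bounded, and take $w$ from (ii). We have
\[
I-H_z=G(zI+L_1)^{-1}G\tr=GS^{-1}\cdot S(zI+L_1)^{-1}L_1S^{-1}\cdot SL_1^{-1}G\tr.
\]
By \eqref{M} and \eqref{frame}, the induced norm $\|H_z\|_w$ is at most $1+4dM^3$. Apply $H_z$ to the vector that equals $1/w$ on $Q$ and $0$ elsewhere. Lemma \ref{kernel} then gives $[w]_{A_2}\le81(1+4dM^3)^2$.

For the converse, note that $\cK_*(S)\le\kappa_2(SL_w^{-1/2})^2\cK_*(L_w^{1/2})$. So we may take $S=L_w^{1/2}$. Then $K_a(S)^{\pm1}-I=\pm f(T)$, where
\[
f(z)=S(zI+L_p)^{-1}L_{a-\beta}S^{-1},
\]
with $p=\beta$ for the upper sign and $p=a$ for the lower sign. We have $\|f(z)\|\le\hat a\|G(zI+L_p)^{-1}G\tr\|_w$. With $D=\diag(1/p_e)$ and $\re z>0$,
\[
G(zI+L_p)^{-1}G\tr=D-zD(zD+GG\tr)^{-1}D.
\]
Let $x=\re z/\hat a$. The matrix $zD+GG\tr$ has the same off-diagonal entries as the strictly diagonally dominant M-matrix $xI+GG\tr$, and its diagonal entries are at least as large in modulus. Expanding both inverses in Neumann series about their diagonals gives $|(zD+GG\tr)^{-1}|\le H_x/x$ entrywise. Lemma \ref{kernel} and Muckenhoupt's theorem now give
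\[
\|f(z)\|\le C\big(1+C'|z|/\re z\big).
\]
By Lemma \ref{time}(iii) and (iv), $\|f(T)\|$ is bounded independently of $n$, $N$, $\tau$ and $a$.
\end{proof}

\begin{remark}\label{remfast}
The hypothesis $R\in\cF$ in Corollary \ref{class} cannot be omitted either. For $d=1$, the weights $w_i=\sqrt i$ have bounded $[w]_{A_2}$, so $L_w^{1/2}$ is robust. For $N=\tau=1$, however, \eqref{sandwich} would make $L_w$ uniformly equivalent to a multiple of $L_1$. Testing with the indicators of the first and last nodes shows that this is false.
\end{remark}

\section{A Second Rough Coefficient}\label{seccap}
In a heterogeneous medium, the left side of \eqref{pde} is often multiplied by a porosity or heat capacity $\varrho(x)$. Suppose that its contrast is also at most $\sigma$, and scale the equation so that $1/s\le\varrho\le s$. The all-at-once matrix becomes $A_{\varrho,a}=L_a+D_\varrho T$, where $D_\varrho$ is the diagonal matrix of nodal values. Keeping the same $P$, define
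\[
\cK'(R)=\sup_{\varrho,a}\kappa_2(RP^{-1}A_{\varrho,a}R^{-1}),\qquad\Theta(R)=\inf_{W\text{ ILTT}}\kappa_2(RP^{-1/2}W^{-1}).
\]
All square roots are principal ones. The matrix $P^{1/2}$ belongs to $\cF$. It satisfies \eqref{sandwich} with $W=I$ and $C=1$, since $X=Y=Z^{1/2}$ is then a contraction by Lemma \ref{time}(iv).

\begin{lemma}\label{square}
Fix $t_f$ and let Assumption \ref{mesh} hold. Put $\psi(z)=z^{1/2}/(1+z)$. Then every $N\times N$ lower triangular Toeplitz matrix $\Xi$ satisfies
\[
\|\Xi\|\le C\max_m\|\psi(T/\nu_m)\Xi\|,
\]
where $m$ runs over the modes.
\end{lemma}
\begin{proof}
Write $\psi_\nu=\psi(T/\nu)$. For $\re z>0$,
\[
\int_0^\infty\psi(z/\nu)^3\,\frac{d\nu}\nu=\frac\pi8,\qquad\int_0^\infty|\psi(z/\nu)|^2\,\frac{d\nu}\nu\le\int_0^\infty\frac{dx}{1+x^2}=\frac\pi2.
\]
The first formula is a beta integral for $z>0$ and extends by analyticity. It gives $\int\psi_\nu^3\,d\nu/\nu=\frac\pi8I$. The second formula and Lemma \ref{time}(iv) give $\int\|\psi_\nu v\|^2d\nu/\nu\le\frac\pi2\|v\|^2$. The same holds for $\psi_\nu\tr$, by reversing the time levels. For unit vectors $u,v$ it follows that
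\[
\frac\pi8|u\tr\Xi v|=\Big|\int_0^\infty(\psi_\nu\tr u)\tr(\psi_\nu\Xi)(\psi_\nu v)\frac{d\nu}\nu\Big|\le\frac\pi2\sup_{\nu>0}\|\psi_\nu\Xi\|.
\]
It remains to find, for each $\nu>0$, a mode $m$ for which
\[
\psi_\nu\psi_{\nu_m}^{-1}=(\nu/\nu_m)^{1/2}(T+\nu_mI)(T+\nu I)^{-1}
\]
has norm at most $C$. We use Lemma \ref{time}(i) in each of three cases.

If $\nu_{\bf1}\le\nu\le\nu_*$, then $\lambda(i+1)\le4\lambda(i)$ lets us choose $\nu_m\in[\nu,4\nu]$, and the norm is at most $4$. If $\nu<\nu_{\bf1}$, take $m={\bf1}$; the norm is at most $1+\nu_{\bf1}\Gamma(1-\alpha)t_f^\alpha\le C$. If $\nu>\nu_*$, take $m=*$; the norm is at most $1+\|T\|/\nu_*\le C$.
\end{proof}

\begin{theorem}\label{cap}
\begin{enumerate}
\item[(i)] On every grid, $\cK'(P^{1/2})\le2\sigma$. More generally, $\cK'(R)\le2\sigma\,\Theta(R)^2$ for every invertible $R$.
\item[(ii)] Fix $t_f$ and let Assumption \ref{mesh} hold. Then $\Theta(R)\le C\cK'(R)^4$ for all $R\in\cF$. Thus, within $\cF$, $\cK'(R)$ is bounded if and only if $\Theta(R)$ is bounded. Moreover, $\cK'(P_r)\to\infty$ as $\tau\to0$.
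\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $R=P^{1/2}$ the preconditioned matrix is $f(T)$, where
\[
f(z)=(zI+B)^{-1/2}(zD_\varrho+L_a)(zI+B)^{-1/2}.
\]
Let $z=|z|e^{{\rm i}\varphi}$ with $|\varphi|\le\pi/2$. Put $H=|z|I+B$ and $M=H^{-1/2}(zD_\varrho+L_a)H^{-1/2}$. We have $H/s\preceq|z|D_\varrho+L_a\preceq sH$, so the Cauchy--Schwarz inequality gives $\|M\|\le s$. The Hermitian part of $e^{-{\rm i}\varphi/2}(zD_\varrho+L_a)$ is $\cos(\varphi/2)(|z|D_\varrho+L_a)$, so $\|M^{-1}\|\le\sqrt2s$.

The singular values of $H^{1/2}(zI+B)^{-1/2}$ lie in $[1,2^{1/4}]$. Therefore $\|f(z)^{\pm1}\|\le\sqrt2s$, and Lemma \ref{time}(iv) gives $\kappa_2(f(T))\le2\sigma$. For general $R$, the preconditioned matrix is $f(T)$ conjugated by $RP^{-1/2}W^{-1}$, because $W$ commutes with $f(T)$.

(ii) Write $\kappa=\cK'(R)$, $P_j=T+\nu_jI$ and $\Psi_{jk}=R_jP_j^{-1}R_k^{-1}$. We claim that
\begin{equation}\label{two}
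\|\sqrt{\nu_j\nu_k}\,\Psi_{jk}\|\le C\kappa,\qquad\|T\Psi_{jk}\|\le C\kappa\qquad\text{for all }j,k.
\end{equation}
The first matrix is $X_jY_k$. Its norm is at most $\Delta(R)$, and $\Delta(R)\le C\kappa$ by Theorem \ref{nec}.

For the second, take $a=\beta$ and $\varrho=1+\epsilon b$ with $b={\rm sign}(\phi_j\phi_k)$. The preconditioned matrix $K$ is similar to $I+\epsilon(I-Z)D_b$. Hence $\|K^{-1}\|\ge1/2$ and $\|K-I\|\le1+2\kappa$. The $(j,k)$ block of $K-I$ is $\epsilon\sum_x|\phi_j(x)\phi_k(x)|\,T\Psi_{jk}$. Lemma \ref{overlap} now gives \eqref{two}.

Let $\Xi=(\sqrt{\nu_j}+\sqrt{\nu_k})T^{1/2}\Psi_{jk}$. All blocks commute, so $\Psi_{jm}\Psi_{mk}=P_m^{-1}\Psi_{jk}$. For every mode $m$ this gives
\[
\psi(T/\nu_m)\Xi=(\sqrt{\nu_j\nu_m}\,\Psi_{jm})(T\Psi_{mk})+(T\Psi_{jm})(\sqrt{\nu_m\nu_k}\,\Psi_{mk}).
\]
By \eqref{two} and Lemma \ref{square}, $\|\Xi\|\le C\kappa^2$. Adding the two matrices in \eqref{two} to $\Xi$, we obtain
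\[
\|(T^{1/2}+\sqrt{\nu_j}I)(T^{1/2}+\sqrt{\nu_k}I)\Psi_{jk}\|\le C\kappa^2.
\]
For $\re z\ge0$ and $\nu>0$ we have $|z+\nu|^{1/2}\le|z^{1/2}+\nu^{1/2}|$. By Lemma \ref{time}(iv), therefore,
\[
\|R_jP_j^{-1/2}(R_kP_k^{-1/2})^{-1}\|=\|P_j^{1/2}P_k^{1/2}\Psi_{jk}\|\le C\kappa^2.
\]
The choice $W=R_*P_*^{-1/2}$ yields $\Theta(R)\le C\kappa^4$.

Finally, $\Theta(P_r)\ge\|Z_*^{1/2}Z_{\bf1}^{-1/2}\|$. The diagonal entries of this matrix are at least $c\tau^{-\alpha/2}$.
\end{proof}

\section{The Implementation}\label{secimp}
Every $R\in\cF$ whose blocks are given can be applied by the method of \cite{LNZ}. A product with the preconditioned matrix has three steps:
\[
v_1=R^{-1}v,\qquad v_2=A_{\varrho,a}v_1,\qquad v_3=RP^{-1}v_2.
\]
The first and third steps each use two spatial sine transforms and $J$ independent Toeplitz products. The second uses a sparse product and $J$ Toeplitz products. The total cost is $O(NJ\log(NJ))$.

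For $R=P^{1/2}$ the first and third steps use the same blocks $P_j^{-1/2}$. The first column of such a block consists of the first $N$ Taylor coefficients of $(\nu_j+t(\zeta))^{-1/2}$. Start from $g=(\nu_j+t(0))^{-1/2}$ and apply the standard Newton step for power series \cite{BK},
\[
g\leftarrow\tfrac12\,g\,\big(3-(\nu_j+t)g^2\big).
\]
Each step doubles the number of exact coefficients. With truncation and FFT multiplication, all blocks are obtained in $O(JN\log N)$ operations. So $P^{1/2}$ has the same order of cost as $P_r$. By Theorem \ref{cap}(i), conjugate gradients on the normal equations converge with factor at most $(2\sigma-1)/(2\sigma+1)$ for all $\varrho$ and $a$ within the given bounds.

\section{Examples: Other Powers and One-Sided Preconditioning}\label{secex}
The simplest alternatives to $P_r$ are the powers $R=B^\theta$ and the matrix $R=P$. The choice $\theta=0$ gives the left preconditioned matrix $P^{-1}A_a$, and $R=P$ gives $A_aP^{-1}$. A large condition number does not by itself imply slow convergence of GMRES, so we treat the two questions separately.

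\begin{theorem}\label{power}
Fix $t_f$ and $\theta\in[0,1]$, and put $\eta=|2\theta-1|$. Let $R=B^\theta$; when $\theta=1$, we also allow $R=P$.
\begin{enumerate}
\item[(i)] $ch^{-2\eta}\le\cK(R)\le Ch^{-2\eta}$ for all $n$ and $N$.
\item[(ii)] Let $\theta\ne1/2$. There are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and all $N$, some coefficient $\check a\le a\le\hat a$ and some ${\bf r}_0\ne0$ give GMRES residuals with
\[
\|{\bf r}_q\|\ge0.99\|{\bf r}_0\|\qquad\text{for all }q\le c\log n.
\]
On the other hand, $C\log(n/\varepsilon)$ steps of unrestarted GMRES always reach the relative tolerance $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R=B^\theta$ and $D=B^{\theta-1/2}$. Then $X=DZ$, $Y=D^{-1}$ and $K=D(I+ZE)D^{-1}$. Hence $\Delta(R)\le\kappa_2(D)\le Cn^\eta$, and both upper bounds follow from Theorem \ref{suff}.

Let $y$ be the vector of Lemma \ref{time}(ii). Then $\|Z_j\|\ge\|y+Ty/\nu_j\|^{-1}\ge c$ for all $j$. Since $X_jY_k=(\nu_j/\nu_k)^{\theta-1/2}Z_j$, the lower bound in (i) follows from \eqref{lower} with $\{j,k\}=\{*,{\bf1}\}$.

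We prove the stagnation in three steps. Limits are taken as $n\to\infty$ and are uniform in $N$.

\emph{Step 1: a coefficient that couples the modes in chains.} Set
\[
m=\lfloor n^{3/4}\rfloor,\qquad k_0=\lfloor n^{1/4}\rfloor,\qquad q=\Big\lfloor\frac{\eta\log n}{4\log(6/\epsilon)}\Big\rfloor,
\]
and $a(x)=\beta\big(1+\epsilon\cos(m\pi x_1)\sin^2(n\pi x_1)\big)$. Then $a/\beta-1$ equals $\epsilon\cos(m\pi x_1)$ at the midpoints of the edges in the first direction, and it vanishes at the other midpoints.

For $1\le r\le q$ and $|\ell|\le2q+1$, let $\phi_{r,\ell}$ be the mode with index $(|k_0+r+\ell m|,1,\dots,1)$. For large $n$ these indices are distinct, and their first entries lie in $[k_0,n-1]$. Each of them satisfies $\omega_{k,1}=1-O(n^{-1/2})$ and $\nu_k\ge cn^{1/2}$. By \eqref{Ejk} and the product formula for cosines,
\begin{equation}\label{chain}
E\phi_{r,\ell}=\frac\epsilon2\sum_\pm\big(1+O(n^{-1/2})\big)\phi_{r,\ell\pm1}\qquad(|\ell|\le2q).
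\end{equation}
Put $v_{r,\ell}=\phi_{r,\ell}\otimes y$. For these modes, $\|(I-Z_k)y\|\le\|Ty\|/\nu_k\le Cn^{-1/2}$. Define
\[
\mathcal Jv_{r,\ell}=\tfrac12(v_{r,\ell+1}+v_{r,\ell-1})\qquad(|\ell|\le2q).
\]
On the span of these vectors, $\epsilon^{-1}ZE-\mathcal J$ has norm $O(n^{-1/2})$. Both $\epsilon^{-1}ZE$ and $\mathcal J$ are contractions, so telescoping gives
\begin{equation}\label{tele}
\|(\epsilon^{-1}ZE)^iv_{r,\ell}-\mathcal J^iv_{r,\ell}\|\le Cqn^{-1/2}\qquad(0\le i\le q,\ |\ell|\le q).
\end{equation}

\emph{Step 2: each chain amplifies one Chebyshev coefficient.} Let $(\ell_r,\ell_r')=(0,r)$ if $\theta>1/2$, and $(\ell_r,\ell_r')=(r,0)$ if $\theta<1/2$. Take ${\bf r}_0=\sum_{r=1}^qv_{r,\ell_r}$, which has norm $\sqrt q$. Write the GMRES residual as ${\bf r}_q=p(K){\bf r}_0$, and expand
\[
p(1+\epsilon x)=\sum_{i=0}^qp_i\,\mathcal C_i(x)
\]
in Chebyshev polynomials. For $i,|\ell|\le q$ we have $\mathcal C_i(\mathcal J)v_{r,\ell}=\frac12(v_{r,\ell+i}+v_{r,\ell-i})$. The absolute values of the coefficients of $\mathcal C_i$ sum to at most $3^i$. By \eqref{chain}, different chains do not interact in $q$ steps. With $\bar p=\max_i|p_i|$ and $\delta=q^23^qn^{-1/2}$, estimate \eqref{tele} therefore gives
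\begin{equation}\label{read}
v_{r,\ell_r}\tr{\bf r}_q=p_0+O(\delta\bar p),\qquad v_{r,\ell_r'}\tr{\bf r}_q=M_r\big(p_r/2+O(\delta\bar p)\big).
\end{equation}
Here $M_r$ is the ratio of the eigenvalues of $D$ at $\phi_{r,\ell_r'}$ and $\phi_{r,\ell_r}$. It satisfies $M_r\ge c(m/k_0)^\eta\ge cn^{\eta/2}$.

\emph{Step 3: the residual polynomial is almost constant.} Since $\|{\bf r}_q\|\le\sqrt q$, the second formula in \eqref{read} gives
\[
\max_{r\ge1}|p_r|\le C\big(\sqrt q\,n^{-\eta/2}+\delta\bar p\big).
\]
Let $\chi=q(2/\epsilon)^q\max_{r\ge1}|p_r|$. From $p(0)=1$ and $|\mathcal C_i(-1/\epsilon)|\le(2/\epsilon)^i$, we get $|p_0-1|\le\chi$ and $\bar p\le1+\chi$. Consequently
\[
\chi\le Cq^3(6/\epsilon)^qn^{-\eta/2}(1+\chi)\le Cq^3n^{-\eta/4}(1+\chi).
\]
Hence $\chi\to0$, $p_0\to1$ and $\delta\bar p\to0$. The first formula in \eqref{read} now gives $\|{\bf r}_q\|\ge(1-o(1))\|{\bf r}_0\|$. The earlier residuals are at least as large.

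For $R=P$, take $D=B^{1/2}$. Then $X=D$, $Y=ZD^{-1}$ and $K=D(I+EZ)D^{-1}$. The proof applies with $Z_k$ in place of $Z_j$ in the formula for $X_jY_k$, and with $EZ$ in place of $ZE$.
\end{proof}

Under Assumption \ref{mesh}, $\kappa_2(A_a)=O(h^{-2})$. In the worst case, then, one-sided preconditioning does not lower the order of the condition number at all. Part (ii) is consistent with the residual comparison in \cite{LDH,HFHL}, because the initial residuals of the one-sided and two-sided systems are not uniformly comparable. It shows that, for the system studied here, the comparison cannot be strengthened to a mesh-independent iteration bound for the relative residual that is uniform over $\check a\le a\le\hat a$. The coefficient in (ii) depends on the grid, and we claim no stagnation for a fixed smooth coefficient.

\section{Concluding Remarks and Future Works}\label{secend}
Within the fast class and under Assumption \ref{mesh}, the robust right factors form a range whose endpoints are the two factors of Lin, Ng and Zhi, up to a constant and a convolution in time. On a fixed time interval, a rough capacity coefficient reduces this range to its midpoint $P^{1/2}$, which has the same order of cost. Among spatial factors, the bound $\hat a/\check a$ for all time grids singles out the square root of the Laplacian, up to a scalar and an orthogonal factor. Two questions remain open here.
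\begin{itemize}
\item For $d\ge2$, Theorem \ref{spatial}(ii) reduces the classification of spatial factors to the matrices $L_w^{1/2}$. We have not determined which weights $w$ are robust, nor whether the answer depends on the contrast.
\item When $\tau^\alpha\ll h^2$, condition \eqref{sandwich} is still sufficient, but Remark \ref{remmesh} shows that it need not be necessary. That example suggests that a criterion for this regime must treat the coordinate directions separately.
\end{itemize}

\end{document}
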